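# Detection of adaptive data injection attacks in randomized gossip from edge flows

Claude

*Autonomous unpublished manuscript*

***Abstract*—Gossip algorithms compute averages without a coordinator, but one insider can move the result anywhere. Gentz, Wai, Scaglione and Leshem detect stubborn insiders from $K$ runs, with error exponents that do not grow with the network size $n$. We treat adaptive, colluding insiders by monitoring the net amount transferred over each edge. We assume noiseless links and independent sub-Gaussian data with a common mean. On any connected graph with comparable edge selection probabilities and a normal majority, a fixed bias injected through boundedly many edges is never missed, while an attack-free network raises an alarm with probability $e^{-\Omega(nK)}$. On a path, no local detector has an exponent of larger order. On bounded-degree expanders, the smallest bias from $n_s\le n^{1-\varepsilon}$ attackers that local detectors can always detect has order $\sigma(n_s/n)\sqrt{(\log n)/K}$. This holds for Gaussian data of variance $\sigma^2$, false alarm rate $n^{-2}$ per node, and $K\ge\log n$ runs of length $\Theta(n\log n)$. For bounded data, under an explicit condition on the attackers' placement, we also give a localization rule that limits the bias and, with high probability, accuses no normal node.**

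***Index terms*—** data injection attack, attack detection, randomized gossip protocol, effective resistance, minimax detection

## I. Introduction

In randomized gossip [2], pairs of neighboring sensors repeatedly replace their states by their average. Each sensor trusts the numbers that it receives. An authenticated insider can therefore steer the network, and the remaining nodes must discover this from their own exchanges.

Gentz, Wai, Scaglione and Leshem [1] gave tests for this task that need no extra messages. Their attackers report a target value plus decaying noise. Their Propositions 1 and 2 bound the errors of detection and localization after $K$ infinitely long runs. The exponents do not depend on $n$, and for bounded degrees the bounds are informative only when the mean target differs from the data mean by order $\sigma/\sqrt K$ or more.

This paper allows the attackers to send anything, and still uses no extra messages. To move the average of $n$ nodes by $\Delta$, the attackers must push a total of about $n\Delta$ through their own edges. Our main estimate shows that the net flow over an edge is much smaller when there is no attack. It gives the following results.

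- **Detection.** On every connected graph, a test on edge flows never misses a bias above an explicit threshold, and its false alarm rate obeys a Bernstein bound that is uniform in the run length (Proposition 1).
- **Optimality.** In the expander regime of the abstract, the threshold is of order $\sigma(n_s/n)\sqrt{(\log n)/K}$ and no local detector does better (Proposition 2). On a path, the order $nK$ of the exponent is optimal (Proposition 3).
- **Localization.** For bounded data and suitably placed attackers, edges can be severed so that the bias vanishes as $K$ grows and, with high probability, no normal node is accused (Proposition 4). For the attackers of [1] and atomless data, the errors tend to zero within a single run (Proposition 5).

The closest earlier work is the journal sequel [3] to [1]. It adds a spatial difference statistic, a sum over time of differences between neighboring states, for the same stubborn attackers. Our flow is a sum of this kind taken only at the times of exchange, which makes it obey an exact conservation law under every attack. Reference [4] feeds temporal and spatial differences to neural networks. Reference [5] localizes a specific attack on distributed M-estimation in one run, and [6] identifies Byzantine learners by splitting local samples.

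General faults have been treated by observers. Reference [7] assumes deterministic dynamics and sufficient connectivity. The set-valued observers of [8] apply to randomized gossip and allow the largest undetected disturbance to be computed. References [9], [10] check consistency with two-hop information, while robust gossip [11] changes the update rule. To our knowledge, no earlier work determines how the detectable bias scales with $n$, $n_s$ and $K$, with a converse for all local detectors.

Several ingredients have precedents. Bounding an attacker's influence by its number of edges is familiar from Sybil defenses [12]. Cumulative flows are used to estimate mixing times in [13]. Effective resistances control averaging with incoming load in [14], [15], and [16] studies the fluctuations of gossip around its mean on tori.

Section II sets up the protocol and the attacks. Section III states and proves the results, and Section IV evaluates them on an example.

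## II. Consensus Network Model

Let $G=(V,E)$ be a simple connected graph with $n\ge3$ nodes. The network runs $K$ instances of $T$ iterations each. Instance $k$ starts from $x_i^k[0]=\gamma_i[k]$. These values are independent over $i$ and $k$, have a common unknown mean $\bar\gamma$, and satisfy $\mathbb E e^{\theta(\gamma_i[k]-\bar\gamma)}\le e^{\sigma^2\theta^2/2}$ for all real $\theta$. We omit $k$ when discussing one instance.

**Randomized consensus protocol.** At each time $t=0,\dots,T-1$:

1) An edge $e_t$ is drawn, independently of the initial values and of all other draws, with $\mathbb P(e_t=e)=p_e>0$.
2) Its endpoints exchange their states without noise, and both adopt the average.

In the notation of [1], $p_{(i,j)}=(P_{ij}+P_{ji})/n$. We call the sequence of edges the *schedule*, and put $q_i=\sum_{e\ni i}p_e$.

For $e=(i,j)$, let $b_e\in\mathbb R^n$ equal $+1$ at $j$, $-1$ at $i$ and zero elsewhere. The update matrix $W_e=I-b_eb_e^\top/2$ is an orthogonal projection that fixes $\mathbf 1$. Without attackers, $x[t]=A_t\gamma$, where $A_t=W_{e_{t-1}}\cdots W_{e_0}$ and $\|A_t\|\le1$. Define

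$$p_*=\min_ep_e,\qquad w_e=p_e/p_*,\qquad \kappa=\max_e w_e,\qquad L=\sum_ew_eb_eb_e^\top .$$

Let $\lambda(L)$ be the smallest nonzero eigenvalue of $L$. Since $\mathbb EW_{e_t}=I-p_*L/2$,

$$\mathbb E\|A_tx\|^2\le\beta^t\|x\|^2\quad\text{for }x\perp\mathbf 1,\qquad \beta:=1-p_*\lambda(L)/2. \tag{1}$$

With $L^+$ the pseudoinverse, set

$$R_e=b_e^\top L^+b_e,\qquad R=\max_eR_e,\qquad \varphi_e=w_eL^+b_e,\qquad B_e=\|\varphi_e\|.$$

Thus $R_e$ is the effective resistance of $e$, and $B_e/w_e$ is the biharmonic distance [17] between its endpoints.

**Fact 1** *We have $w_eR_e\le1$, hence $R\le 1$, and $B_e^2\le\min\{n/4,\ w_e/\lambda(L)\}$.*

Indeed, $R_e=(L^+b_e)^\top L(L^+b_e)\ge w_eR_e^2$. The vector $\varphi_e$ has mean zero and is harmonic away from the endpoints of $e$. By the maximum principle, its entries lie in an interval of length $w_eR_e\le1$, so $B_e^2\le n/4$. Finally, $\lambda(L)B_e^2\le\varphi_e^\top L\varphi_e=w_e^2R_e\le w_e$.

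### A. Data Injection Attack

A fixed unknown set $V_s$ of $n_s$ nodes is malicious. The set $V_r$ of the other $n_r\ge1$ nodes is normal. Let $E_a$ be the set of *attack edges* $(i,j)$, with $i\in V_r$ and $j\in V_s$.

When an attack edge is drawn, the attacker reports any real number, which we also denote by $x_j^k[t]$. The report may depend on all initial values, the entire past, the current edge and shared randomness. The attackers do not know the future schedule. The *bias* of an attack is

$$\Delta:=\frac1{Kn_r}\sum_{k=1}^K\sum_{i\in V_r}\big(x_i^k[T]-\gamma_i[k]\big). \tag{2}$$

**Remark 1** *The attack in [1] is the special case $x_j^k[t]=\alpha[k]+m_j^k[t]$, with a target $\alpha[k]$ of mean $\bar\alpha$ and independent decaying noise. There $\mathbb E\Delta\to\bar\alpha-\bar\gamma$ as $T\to\infty$. Shifts that cancel between instances can be handled by testing each instance with $K=1$. The bias does not measure disagreement among the normal nodes.*

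## III. Detection of Data Injection Attack

For each incident edge $e=(i,j)$, node $i$ records the net amount that it has received from $j$:

$$F_e^k[t]:=\frac12\sum_{s<t:\ e_s=e}\big(x_j^k[s]-x_i^k[s]\big),\qquad \bar F_e:=\frac1K\sum_{k=1}^KF_e^k[T]. \tag{3}$$

### A. Detection Task

Given thresholds $\delta_e>0$, the *flow test* raises an alarm on $e$ if $|\bar F_e|>\delta_e$. It needs one counter per edge.

**Proposition 1** *Let $K,T\ge1$ and $v_e:=2B_e^2+w_eR$.*

*(a) If there is no attacker in the network, then every edge satisfies*

$$\mathbb P(|\bar F_e|>\delta_e)\le2\exp\Big(-K\min\Big\{\frac{\delta_e^2}{8\sigma^2v_e},\ \frac{\delta_e}{10\sigma\sqrt{w_e}}\Big\}\Big). \tag{4}$$

*(b) Under any attack, in every realization with $|\Delta|>n_r^{-1}\sum_{e\in E_a}\delta_e$, some normal node raises an alarm on an attack edge.*

The flow splits into an electrical part and a random circulation around the cycles of $G$. The next lemma bounds the circulation with no dependence on $n$ or $T$.

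**Lemma 1** *Suppose that $\sum_{f\in E}w_fc_fb_f=0$ and $\sum_{f\in E}w_fc_f^2\le1$. Let $S_t=\sum_{s<t}c_{e_s}A_s^\top b_{e_s}$. Then*

$$\mathbb E\exp(a\|S_T\|^2)\le\exp(8aR)\qquad\text{for }0\le a\le1/96.$$

*Proof of Lemma 1.* Let $\mathcal F_t=\sigma(e_0,\dots,e_{t-1})$. Note that $|c_f|\le1$, because $w_f\ge1$.

*Step 1: the accumulated variance.* For $x\perp\mathbf 1$, let $\Psi(x)=x^\top L^+x+\frac R2\|x\|^2$. Then

$$\Psi(W_fx)-\Psi(x)=-(b_f^\top x)(b_f^\top L^+x)+\frac{R_f-R}4(b_f^\top x)^2 .$$

The average of the right side with weights $p_f$ is at most $-p_*\|x\|^2$. Telescoping from $x=b_f$ gives

$$p_*\sum_{t\ge0}\mathbb E\|A_tb_f\|^2\le\Psi(b_f)\le2R. \tag{5}$$

Reversing the schedule shows that $A_t^\top$ has the same law as $A_t$, so (5) also holds for $A_t^\top$. Define

$$z_t=\sum_fp_fc_f^2\|A_t^\top b_f\|^2,\qquad Z=\sum_{t\ge0}z_t.$$

For $t\ge s$, write $A_t=A'A_s$, where $A'$ is independent of $\mathcal F_s$ and distributed as $A_{t-s}$. Since $\|A_t^\top b_f\|\le\|A'^\top b_f\|$, we get $\mathbb E[\sum_{t\ge s}z_t\mid\mathcal F_s]\le2R$.

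We now use Khas'minskii's argument [18]. We have $Z^m\le m!\sum_{t_1\le\dots\le t_m}z_{t_1}\cdots z_{t_m}$, and $z_t$ is $\mathcal F_t$-measurable. Conditioning successively, starting with the sum over $t_m$, gives $\mathbb EZ^m\le m!(2R)^m$. Hence

$$\mathbb Ee^{\theta Z}\le(1-2\theta R)^{-1}\qquad\text{for }0\le 2\theta R<1. \tag{6}$$

*Step 2: a potential for $S_t$.* Put $y_t=A_t^\top b_{e_t}$. The identity $A_{t+1}^\top A_{t+1}=A_t^\top A_t-y_ty_t^\top/2$ shows that

$$\Gamma_t:=2I+\sum_{s<t}y_sy_s^\top\quad\text{satisfies}\quad 2I\preceq\Gamma_t\preceq4I.$$

We use the quadratic form $\Phi_t=S_t^\top\Gamma_t^{-1}S_t\ge\|S_t\|^2/4$, known from the analysis of least squares [19]. Fix $t$ and define the $\mathcal F_t$-measurable numbers

$$h_f=b_f^\top A_t\Gamma_t^{-1}A_t^\top b_f,\qquad r_f=b_f^\top A_t\Gamma_t^{-1}S_t,\qquad s_f=\frac{c_f-r_f}{\sqrt{1+h_f}}.$$

They satisfy $0\le h_f\le\|A_t^\top b_f\|^2/2\le1$ and $\sum_fw_fc_fr_f=0$. If $e_t=f$, the Sherman–Morrison formula gives

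$$\Phi_{t+1}-\Phi_t=\frac{2c_fr_f+c_f^2h_f-r_f^2}{1+h_f}=c_f^2-s_f^2=:D_f .$$

*Step 3: the drift.* We claim that, for $0\le\nu\le1/12$,

$$\sum_fw_f(e^{\nu D_f}-1)\le\frac54\,\nu\sum_fw_fc_f^2h_f. \tag{7}$$

Suppose first that $s_f^2\ge2$ for some $f$. By convexity, $e^{\nu c_f^2}-1\le c_f^2(e^\nu-1)$. The left side of (7) therefore equals

$$\sum_fw_fe^{-\nu s_f^2}(e^{\nu c_f^2}-1)-\sum_fw_f(1-e^{-\nu s_f^2})\le(e^\nu-1)-(1-e^{-2\nu})\le-\nu+3\nu^2\le0.$$

Suppose now that $s_f^2<2$ for all $f$. Drop the index $f$, and put $d=c-s$ and $\epsilon=\sqrt{1+h}-1\le h/2$. Then $d-r=\epsilon(c-d)$, so

$$D=2cd-d^2=2cr+2\epsilon c^2-2\epsilon cd-d^2\le2cr+(2\epsilon+2\epsilon^2)c^2-d^2/2.$$

Here $2\epsilon+2\epsilon^2=h+\epsilon^2\le5h/4$. Also $D^2=d^2(c+s)^2\le6d^2$. Since $e^x-1\le x+x^2$ for $x\le1$, and $6\nu^2\le\nu/2$, we obtain

$$e^{\nu D}-1\le\nu\big(2cr+\tfrac54hc^2\big).$$

Summing with weights $w_f$ cancels the terms $2cr$ and proves (7).

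*Step 4: conclusion.* Multiplying (7) by $p_*$ gives $\mathbb E[e^{\nu(\Phi_{t+1}-\Phi_t)}\mid\mathcal F_t]\le e^{5\nu z_t/8}$. Thus $\exp(\nu\Phi_t-\frac58\nu\sum_{s<t}z_s)$ is a supermartingale, and $\mathbb Ee^{\nu\Phi_T-5\nu Z/8}\le1$. By Cauchy–Schwarz and (6),

$$\mathbb Ee^{\nu\Phi_T/2}\le\big(\mathbb Ee^{5\nu Z/8}\big)^{1/2}\le(1-5\nu R/4)^{-1/2}\le e^{\nu R},$$

where the last step uses $\nu R\le1/12$. Take $\nu=8a$. □

*Proof of Proposition 1.* (a) Put $c_f=(\mathbb 1\{f=e\}-b_f^\top\varphi_e)/\sqrt{w_e}$. Since $L\varphi_e=w_eb_e$, we have $\sum_fw_fc_fb_f=0$ and $\sum_fw_fc_f^2=1-w_eR_e\le1$. From $x[t]-x[t+1]=b_{e_t}b_{e_t}^\top x[t]/2$ we get

$$F_e[T]=\varphi_e^\top(x[0]-x[T])+\frac{\sqrt{w_e}}2\sum_{t<T}c_{e_t}b_{e_t}^\top x[t]=\psi^\top\gamma,$$

where $\psi=(I-A_T^\top)\varphi_e+\sqrt{w_e}\,S_T/2$.

The vector $\psi$ depends only on the schedule, is orthogonal to $\mathbf 1$, and satisfies $\|\psi\|^2\le8B_e^2+w_e\|S_T\|^2/2$. Condition on the schedule and then apply Lemma 1. For $|\theta|\le\theta_0:=1/(5\sigma\sqrt{w_e})$,

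$$\mathbb Ee^{\theta F_e[T]}\le\mathbb Ee^{\theta^2\sigma^2\|\psi\|^2/2}\le e^{2\theta^2\sigma^2v_e}.$$

The instances are independent, so Chernoff's bound with $\theta=\min\{\theta_0,\delta_e/(4\sigma^2v_e)\}$ gives (4).

(b) Exchanges between normal nodes preserve the sum of the normal states. Hence

$$n_r\Delta=\sum_{e\in E_a}\bar F_e, \tag{8}$$

and the claim follows. □

**Remark 2** *Suppose that $n_r\ge n/2$ and $|E_a|\le n_a$, and take $\delta_e=n\Delta_0/(2n_a)$. Every bias with $|\Delta|>\Delta_0$ is then detected. By Fact 1, $v_e\le n/2+\kappa$, so an attack-free network raises any alarm with probability at most*

$$n^2\exp\Big(-K\min\Big\{\frac{n^2\Delta_0^2}{16n_a^2\sigma^2(n+2\kappa)},\ \frac{n\Delta_0}{20n_a\sigma\sqrt\kappa}\Big\}\Big).$$

*For fixed $n_a$, $\kappa$ and $\Delta_0/\sigma$, this is $e^{-\Omega(nK)}$ as $n\to\infty$, on every connected graph. In particular, one instance suffices in a large network.*

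### B. Limits of Local Detection

In this subsection the initial values are $\mathcal N(\bar\gamma,\sigma^2)$. A *local detector* leaves the protocol unchanged. It lets each node decide, possibly at random, whether to raise an alarm, using its own initial values and the values that it received. Each node may also know $G$, the $p_e$, $\sigma$ and the entire schedule. The detector has *level* $\eta$ if, without attackers, each node raises an alarm with probability at most $\eta$, for every $\bar\gamma$.

**Proposition 2** *Fix $\varepsilon\in(0,1)$. Consider networks with $n\to\infty$, bounded degrees, bounded $\kappa$, $\lambda(L)$ bounded away from zero, and $T=\Theta(n\log n)$. Let $1\le n_s\le n^{1-\varepsilon}$ and*

$$\Delta_*=\sigma\,\frac{n_s}n\sqrt{\frac{\log n}K}.$$

*There are constants $c,C>0$, depending only on $\varepsilon$ and the bounds just listed, such that the following hold for large $n$.*

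*(a) If $K\ge\log n$, a flow test of level $n^{-2}$ raises an alarm whenever $|\Delta|>C\Delta_*$, under every attack by $n_s$ nodes.*

*(b) For every $K\ge1$ and every local detector of level $n^{-2}$, there is an attack by $n_s$ nodes under which, with probability $1-o(1)$, we have $\Delta\ge c\Delta_*$ and no normal node raises an alarm.*

We use the Kearns–Saul inequality, proved in [20]. If $X$ is Bernoulli with mean $\pi<1/2$, then

$$\mathbb Ee^{t(X-\pi)}\le\exp\Big(\frac{(1-2\pi)t^2}{4\log((1-\pi)/\pi)}\Big)\le\exp\Big(\frac{t^2}{4\log(1/\pi)}\Big). \tag{9}$$

The second inequality follows from $-\log(1-\pi)\le2\pi\log(1/\pi)$.

*Proof of Proposition 2.* (a) Put $\ell=\log(2n^3)$ and

$$\delta_e=\sigma\max\big\{\sqrt{8v_e\ell/K},\ 10\sqrt\kappa\,\ell/K\big\}.$$

By (4), the test has level $n^{-2}$. By Fact 1, $v_e=O(1)$, so $\delta_e=O(\sigma\sqrt{(\log n)/K})$. Since $|E_a|=O(n_s)$ and $n_r\ge n/2$, Proposition 1(b) gives the claim.

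(b) We have $q_i=O(1/n)$. Choose a constant $\theta\in(0,1/2]$ with $\theta(1+2Tq_i)\le\log n$ for all $i$. Set

$$\pi=\frac{n_s}n,\qquad\mu=\sigma\sqrt{\frac{\theta\log(1/\pi)}{28K}}.$$

Let the normal nodes have mean zero. The nodes of a set $U$ attack by drawing their initial values from $\mathcal N(\mu,\sigma^2)$ and then following the protocol. Call the resulting law $\mathbb Q_U$. We compare it with the attack-free law $\mathbb P_0$ with $\bar\gamma=\mu\pi$. The mean vectors differ by $\mu u$, where $u=\mathbf 1_U-\pi\mathbf 1$.

*Some set $U$ is not detected.* Fix a node $i$ and condition on the schedule. In instance $k$ the node observes $1+N_k$ linear functions of $\gamma[k]$, where $N_k$ counts its exchanges. This is equivalent to observing $\Pi_k\gamma[k]$ for an orthogonal projection $\Pi_k$ of rank at most $1+N_k$. Let $M=\sum_k\Pi_k$, so that $\|M\|\le K$.

The likelihood ratio $\Lambda$ of the observations is that of a Gaussian shift. Hence $\mathbb E_0[\Lambda^8\mid\text{schedule}]=\exp(a\,u^\top Mu)$, where $a=28\mu^2/\sigma^2$. The schedule has the same law under both measures, so Hölder's inequality gives

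$$\mathbb Q_U(i\text{ raises an alarm})\le n^{-7/4}\big(\mathbb Ee^{a\,u^\top Mu}\big)^{1/8}. \tag{10}$$

First let $U$ contain each node independently with probability $\pi$. With $g$ a standard Gaussian vector, (9) gives

$$\mathbb E_Ue^{a\,u^\top Mu}=\mathbb E_g\mathbb E_Ue^{\sqrt{2a}\,g^\top M^{1/2}u}\le\mathbb E_ge^{\theta g^\top Mg/(2K)}=\det\Big(I-\frac{\theta M}K\Big)^{-1/2}\le e^{\theta\operatorname{tr}M/K}.$$

Now $\operatorname{tr}M\le K+\sum_kN_k$, and $\sum_kN_k$ is binomial with parameters $KT$ and $q_i$. The expectation of the last expression over the schedule is thus at most $e^{\theta(1+2Tq_i)}\le n$.

The value $n_s$ is a mode of $|U|$, so it has probability at least $1/(n+1)$. For $U$ uniform among the sets of size $n_s$, we therefore have $\mathbb Ee^{a\,u^\top Mu}\le n(n+1)$. Average (10) over these sets, apply Jensen's inequality and sum over $i$. It follows that some $U$ of size $n_s$ has total alarm probability at most

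$$n^{-3/4}\big(n(n+1)\big)^{1/8}\le2/\sqrt n.$$

*Every $U$ of size $n_s$ causes a bias.* Write $\gamma[k]=\mu\pi\mathbf 1+\mu u+\zeta_k$ with $\zeta_k\sim\mathcal N(0,\sigma^2I)$. We have $\mathbf 1_{V_r}=(1-\pi)\mathbf 1-u$ and $\|u\|^2=\pi n_r$. With $A_T^k$ the matrix $A_T$ of instance $k$, this gives $\Delta=\mu\pi-X+Y$, where

$$X=\frac\mu{Kn_r}\sum_ku^\top A_T^ku,\qquad Y=\frac1{Kn_r}\sum_ku^\top(I-A_T^k)\zeta_k .$$

Since $p_*=\Omega(1/n)$, (1) gives $\mathbb E|X|\le\mu\pi\beta^{T/2}=o(\mu\pi)$. Moreover,

$$\frac{\mathbb EY^2}{(\mu\pi)^2}\le\frac{4\sigma^2}{K\mu^2\pi n_r}=\frac{112}{\theta\pi n_r\log(1/\pi)}=o(1),$$

because $\pi n_r\ge1/2$ and $\log(1/\pi)\ge\varepsilon\log n$. Thus $\Delta\ge\mu\pi/2\ge c\Delta_*$ with probability $1-o(1)$. □

The next result shows that the dependence of (4) on $B_e$ cannot be removed in general.

**Proposition 3** *Let $e=(i,j)$ be a bridge of $G$, let $\beta^T\le1/16$, and let $\Delta_0>0$. Suppose that a local detector of level $\eta$ satisfies $\mathbb P(\Delta>\Delta_0\text{ and no normal node raises an alarm})\le1/8$ under every attack by $j$ alone, for every $\bar\gamma$. Then*

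$$\eta\ge\frac1{64n^2}\exp\Big(-\frac{4Kn^2\Delta_0^2}{\sigma^2B_e^2}\Big).$$

*Proof of Proposition 3.* Let $U$ be the side of the bridge that contains $j$. Then $\varphi_e=\mathbf 1_U-(|U|/n)\mathbf 1$ and $B_e^2=|U|(n-|U|)/n$. Take $\bar\gamma=0$ and $\mu=2n\Delta_0/B_e^2$.

The attacker computes two attack-free executions with the actual schedule, started from $\gamma$ and from $\gamma+\mu\mathbf 1_U$. It reports its state in the second execution to $i$, and its state in the first to its other neighbors. The normal nodes in $U$ then follow the first execution, and the nodes outside $U$ follow the second. Consequently,

$$(n-1)\Delta=\mu B_e^2-\frac\mu K\sum_k\varphi_e^\top A_T^k\varphi_e+\frac1K\sum_k\big(\gamma[k]-A_T^k\gamma[k]\big)_j .$$

By (1) and Markov's inequality, the second term has magnitude at most $\mu B_e^2/2$ with probability at least $1/2$. Given the schedule, the third term is a centered Gaussian. Hence $\mathbb P(\Delta>\Delta_0)\ge1/4$, and an alarm occurs with probability at least $1/8$.

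On the other hand, compare the second execution with the attack-free law of mean $\mu|U|/n$. The likelihood ratio has second moment $e^{K\mu^2B_e^2/\sigma^2}$. By Cauchy–Schwarz, a node outside $U$ raises an alarm with probability at most $\sqrt\eta\,e^{K\mu^2B_e^2/(2\sigma^2)}$. A normal node in $U$ does so with probability at most $\min\{\eta,1\}\le\sqrt\eta$. Therefore $1/8\le n\sqrt\eta\,e^{K\mu^2B_e^2/(2\sigma^2)}$, which is the claim. □

A middle edge of a path has $B_e^2\ge n/5$. The order $nK$ of the exponent in Remark 2 is therefore optimal there.

### C. Localization Task

As in [1], node $i$ must now decide between $\mathcal H_0^{ij}:j\notin V_s$ and $\mathcal H_1^{ij}:j\in V_s$, even if attackers are present elsewhere. The flow test alone does not achieve this, because normal nodes relay injected mass. We first bound how much can be relayed.

Assume that the normal initial values lie in $[0,1]$, that received values are clipped to $[0,1]$, and that nodes know the iteration counter $t$. At the end of instance $k$, node $i$ declares $\mathcal H_1^{ij}$ and permanently severs $e=(i,j)$ if

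$$\max_{t\le T}\Big|\sum_{l\le k}F_e^l[t]\Big|>\tau. \tag{11}$$

Nothing happens when a severed edge is drawn.

Assume also that the subgraph $H$ induced by $V_r$ is connected and has at least one edge. Let $L_H$ be its Laplacian with the weights $w_e$, and put $\overline W_H=I-p_*L_H/2$. Let $d_a(v)$ count the malicious neighbors of $v$. Define

$$\rho=\max_{e\in E(H)}\frac{p_e}2\sum_{r\ge0}\sum_{v\in V_r}d_a(v)\big|(\overline W_H^{\,r}b_e)_v\big|,\qquad B_H=\max_{e\in E(H)}\|w_eL_H^+b_e\|.$$

**Proposition 4** *Under these assumptions, suppose that $\rho<1$. Let $\eta\in(0,1)$, $m=T\max_ep_e$, $\ell=\log(5|E|KT/\eta)$ and*

$$\tau\ge\frac{(B_H+\sqrt m)\sqrt{K\ell/2}+m+2\sqrt\kappa\,\ell}{1-\rho}.$$

*Under every attack, with probability at least $1-\eta$, rule (11) severs no edge between normal nodes during the $K$ instances, and*

$$|\Delta|\le\frac{2|E_a|\tau}{Kn_r}.$$

*Proof of Proposition 4.* Consider the process in which only attack edges can be severed. It agrees with the actual process until (11) first holds on an edge of $H$. It therefore suffices to prove the bounds for this process.

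*Attack edges.* The number $N$ of draws of a given edge in a given instance satisfies $\mathbb Ee^N\le e^{2m}$. Outside an event of probability $|E|Ke^{-\ell}$, all these numbers are at most $2m+\ell$. Each exchange transfers at most $1/2$, and an attack edge carries nothing after the instance in which it meets (11). Hence

$$\Big|\sum_{l\le k}F_f^l[t]\Big|\le\tau':=\tau+m+\ell/2\le2\tau\qquad(f\in E_a,\ k\le K,\ t\le T). \tag{12}$$

The bound on $\Delta$ follows from (8).

*Normal edges.* Fix $e\in E(H)$, $k\le K$ and $1\le t\le T$. All vectors are now indexed by $V_r$. Put $\varphi=w_eL_H^+b_e$ and

$$g_r=\frac{p_e}2\sum_{s<r}\overline W_H^{\,s}b_e=(I-\overline W_H^{\,r})\varphi,\qquad c_{f,r}=\mathbb 1\{f=e\}-b_f^\top g_r\quad(f\in E(H)).$$

The matrix $I-\overline W_H^{\,r}$ commutes with $L_H$ and has spectrum in $[0,1]$. Thus $g_r\perp\mathbf 1$, $\|g_r\|\le B_H$, and

$$\sum_{f\in E(H)}w_fc_{f,r}^2=w_e-2\varphi^\top L_Hg_r+g_r^\top L_Hg_r\le w_e. \tag{13}$$

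Within an instance, let $a[s]$ be the change of the normal states at time $s$ if $e_s\in E_a$, and zero otherwise. Let $X_s=c_{e_s,t-s-1}\,b_{e_s}^\top x[s]/2$ if $e_s\in E(H)$, and zero otherwise. Given the past, $X_s$ has mean $(g_{t-s}-g_{t-s-1})^\top x[s]$. Telescoping $F_e[s]+g_{t-s}^\top x[s]$ from $s=0$ to $t$ gives

$$F_e[t]=g_t^\top\gamma+\sum_{s<t}\big(X_s-\mathbb E[X_s\mid\text{past}]\big)+\sum_{s<t}g_{t-s-1}^\top a[s]. \tag{14}$$

We sum (14) over the first $k$ instances and bound the three terms.

By Hoeffding's inequality, the first has magnitude at most $B_H\sqrt{K\ell/2}$, except with probability $2e^{-\ell}$.

The second is a martingale. By (13), its increments are bounded by $\sqrt\kappa$, and its conditional variances sum to at most $Km/4$. Freedman's inequality [21] says that a martingale with increments bounded by $b$ and total conditional variance at most $v$ exceeds $\sqrt{2v\ell}+2b\ell/3$ in magnitude with probability at most $2e^{-\ell}$. Here this bound is $\sqrt{Km\ell/2}+2\sqrt\kappa\,\ell/3$.

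The third term equals

$$\frac{p_e}2\sum_{r<t-1}(\overline W_H^{\,r}b_e)^\top\sum_{l\le k}\ \sum_{s<t-r-1}a^l[s].$$

By (12), coordinate $v$ of the inner double sum has magnitude at most $d_a(v)\tau'$. The third term therefore has magnitude at most $\rho\tau'$.

By the choice of $\tau$, the three bounds add up to at most $\tau$. A union bound over $e$, $k$ and $t$ gives a total failure probability of at most $5|E|KTe^{-\ell}=\eta$. □

**Remark 3** *Only upper bounds on $\rho$ and $B_H$ are needed to set $\tau$. For a fixed network and fixed $T$ and $\eta$, the smallest admissible $\tau$ gives $|\Delta|=O(\sqrt{(\log K)/K})$. Cauchy–Schwarz gives $\rho\le\sqrt2\,\kappa\|d_a\|/\lambda(L_H)$. On the complete graph with uniform edge selection, $b_e$ is an eigenvector of $L_H$ and $\rho=2n_s/n_r$, so the condition becomes $n>3n_s$. Attackers whose flows stay below $\tau$ are not identified, and we do not claim that $\rho<1$ is necessary.*

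We finally return to the unmodified protocol and the attack of Remark 1. For it, an elementary test improves both propositions of [1]. Say that $j$ *echoes* if it reports to $i$ exactly the average produced by their previous exchange in the same instance. Node $i$ declares $\mathcal H_1^{ij}$ if and only if $j$ never echoes in the $K$ instances.

**Proposition 5** *Suppose that the initial values have atomless laws and that, given the schedule, the attackers' reports are independent of the normal initial values. For a normal node $i$, an edge $e=(i,j)$ and any placement of the attackers,*

$$\mathbb P(\hat{\mathcal H}^{ij}=\mathcal H_0^{ij}\mid\mathcal H_1^{ij})=0,\qquad\mathbb P(\hat{\mathcal H}^{ij}=\mathcal H_1^{ij}\mid\mathcal H_0^{ij})\le\big(2e^{-Tp_e^2/(3q_j)}\big)^K.$$

*Proof of Proposition 5.* Let $j$ be malicious. Condition on the schedule, the attackers' reports and all normal initial values except $\gamma_i[k]$. Then $x_i^k[t]$ is affine in $\gamma_i[k]$ with slope at least $2^{-t}$. Each possible echo forces a single value of $\gamma_i[k]$, so it has probability zero.

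Let $j$ be normal. It echoes whenever two consecutive exchanges of $j$ are both with $i$. In one instance, $j$ has a binomial number $N$ of exchanges, with parameters $T$ and $q_j$. Each is with $i$ independently with probability $r=p_e/q_j$. Splitting them into disjoint pairs bounds the probability of no echo by

$$\mathbb E(1-r^2)^{\lfloor N/2\rfloor}\le e^{1/2}\exp\big(-Tq_j(1-e^{-r^2/2})\big)\le2e^{-Tq_jr^2/3}.$$

The schedules of different instances are independent. □

A union bound over the neighbors of $i$ handles the neighborhood detection task of [1]. In the limit $T\to\infty$ used there, all four error probabilities thus vanish with $K=1$, even when $\bar\alpha=\bar\gamma$. An adaptive attacker can forge echoes, which is why Propositions 1 and 4 are needed.

## IV. Numerical Example

The following numbers are evaluations of the bounds, not simulations. Take a $10$-regular graph with $n=10^4$, uniform edge selection, $\lambda(L)\ge4$ and one attacker. Then $R\le2/\lambda(L)\le1/2$ and $B_e^2\le2/\lambda(L)^2\le1/8$, so $v_e\le3/4$. Both thresholds below keep the false alarm probability of the whole network under $10^5e^{-25}<1.4\cdot10^{-6}$.

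| $K$ | $\delta_e$ | Bias always detected | Missed detection bound (23) of [1] at this value of $\lvert\bar\alpha-\bar\gamma\rvert$ |
|---|---|---|---|
| $1$ | $250\sigma$ | $0.26\sigma$ | above $0.73$ |
| $500$ | $0.55\sigma$ | $5.6\cdot10^{-4}\sigma$ | above $0.999$ |

The last column holds for every choice of the threshold and of the attacker's variances in [1].

In summary, one counter per edge detects every attack that moves the average beyond an explicit threshold. In the expander regime of Proposition 2, this threshold is optimal among local detectors up to a constant factor. The optimal threshold on a general graph, localization when $\rho\ge1$, and noisy links remain open.
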